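# Every Fixed Kernel for Keyword Requests Has Exponential Worst-Case Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical points protocol of Dong, Hartline, and Vijayaraghavan discloses the fewest non-responsive documents possible for a given kernel. We ask how much can be saved by choosing the kernel well, when it is fixed before the corpus. Let documents be subsets of $n$ keywords, with $n$ large, and require only that the kernel can express each single-keyword request. We prove that every such kernel has a corpus with at least $2^{n/100}$ non-responsive documents, all of which are disclosed. A protocol that uses the keywords directly discloses at most $n$. A polynomial saving is possible: a kernel exists, though not an efficient one, whose worst-case disclosure is $O(n^22^{7n/8})$, against at least $2^{n-1}$ for the bag-of-words kernel. The lower bound follows from a geometric theorem: a set that meets every open orthant of $\mathbb R^n$ contains $2^{\Omega(n)}$ points in convex position.

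## 1 Introduction

In electronic discovery, a defendant (Alice) must give a plaintiff (Bob) every document that responds to his request, and she would like to keep the others private. Dong, Hartline, and Vijayaraghavan (2022) solve this problem with a trusted third party (Trent), provided that a linear classifier separates the responsive documents in the feature space of a known kernel. Their *critical points protocol* shows Bob a non-responsive document exactly when changing its label alone would leave the corpus separable. They prove that no correct protocol can withhold such a document.

This guarantee is relative to the kernel. The protocol guards against every labeling that the kernel can express, including labelings that correspond to no request Bob could make. For standard kernels it may therefore disclose the whole corpus. One could hope to improve the protocol by designing a kernel with two properties:

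1. (Expressive) The requests of interest are linearly separable.
2. (Private) Every corpus has few critical points.

We show that these properties conflict even for requests of the form "all documents containing keyword $j$." With $n$ keywords there are $N=2^n$ possible documents, and a direct protocol verifies such a request by disclosing at most $n$ non-responsive ones. Our main result is that, for large $n$, every kernel that expresses these requests has a corpus with at least $N^{1/100}$ non-responsive documents, all of them critical. There is no restriction on the kernel's dimension, margin, precision, or running time. The number of responsive documents can be anything from $0$ to $N^{1/100}$. The hard corpus depends on the kernel. (See Section 2 for formal statements.)

Kernel design does help somewhat. We construct a kernel under which every separable corpus has at most $N^{7/8+o(1)}$ critical points. Its features can have exponentially many digits, so it serves only to show what is possible in principle (Section 3). Together, the two results show that the best kernel saves a polynomial factor in the worst case, and no more.

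The lower bound also holds for short documents. If every document has $m$ keywords, and $m$ and $n/m$ exceed an absolute constant, then some corpus with no responsive documents has $(n/m)^{m/100}$ critical points. This is again a fixed power of the number of possible documents (Section 4).

**Related Work.** Dong, Hartline, Shan, and Vijayaraghavan (2024) study protocols for non-separable data. The closest work to ours is that of Bhandari and Shan (2025). They characterize worst-case disclosure for a class of classifiers by its *leave-one-out dimension*, a relative of the star number of Hanneke and Yang (2015). They show that this quantity is exponential in the ambient dimension for linear classifiers with a fixed margin below $1/3$. Their lower bound chooses the positions of the points, whereas ours holds however the protocol designer positions them. In their terms, keyword requests have leave-one-out dimension $n$, and every kernel class containing them has leave-one-out dimension $2^{\Omega(n)}$.

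Classical limitations of kernels concern dimension and margin (Ben-David, Eiron, and Simon, 2002; Forster, 2002). Neither is an obstacle here, since keyword requests embed in dimension $n$ with margin $1/\sqrt n$.

Our geometric theorem is of the type introduced by Erdős and Szekeres (1935), who found $\Omega(\log N)$ points in convex position among any $N$ points in general position. Pohoata and Zakharov (2022) obtain $\omega(\log N)$ in dimension at least three. In each fixed dimension the answer is at most polylogarithmic (Károlyi and Valtr, 2003), as it is for Cartesian products (De Carufel et al., 2018). We assume one point in each orthant in place of general position, and obtain $N^{\Omega(1)}$ points. We know of no earlier bound for this question that is superpolynomial in $n$. Techniques taken from other work are credited where they are used.

## 2 Kernel Protocols: Definitions and Lower Bound

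A *document* is a vector $x\in\{\pm1\}^n$, where $x_i=+1$ means that keyword $i$ occurs. A kernel is given by a feature map $\psi$ from documents to a Hilbert space. A *score* is a function $f(x)=\langle u,\psi(x)\rangle-c$. Linear combinations of scores are scores.

**Definition 1.** The map $\psi$ *expresses keywords* if for each $i\in[n]$ there is a score $f_i$ with $x_if_i(x)>0$ for all documents $x$.

**Definition 2.** A *corpus* is a set of documents $S=S_+\sqcup S_-$, divided into responsive and non-responsive ones. It is *separable* if some score is positive on $S_+$ and negative on $S_-$. A document $x\in S_-$ of a separable corpus is *critical* if some score is positive on $S_+\cup\{x\}$ and negative on $S_-\setminus\{x\}$.

**Fact 3** (Dong, Hartline, and Vijayaraghavan, 2022). *On a separable corpus with a truthful report from Alice, the critical points protocol discloses exactly $S_+$ and the critical documents. Any protocol that delivers all responsive documents, for all separable labelings and all reports, discloses the critical documents.*

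Our benchmark is the following protocol. Its bound is a special case of the one of Bhandari and Shan (2025).

**Proposition 4.** *If the request is a keyword or a disjunction of keywords, there is a correct, truthful, and efficient protocol that discloses at most $n$ non-responsive documents when Alice is truthful.*

*Proof.* Alice reports a set $A_+$. For each keyword occurring in $S\setminus A_+$, Trent selects one document of $S\setminus A_+$ that contains it. He sends these documents and $A_+$ to Bob. If any verified label contradicts the report, he sends all of $S$.

If Alice omits a responsive document, that document contains a requested keyword. The document selected for this keyword is then responsive, and the omission is caught. False positives are caught directly. Thus every false report discloses $S$, and the true report discloses at most $n$ documents outside $S_+$. ∎

**Theorem 5.** *Let $n$ be sufficiently large and let $\psi$ express keywords. For the request given by any keyword $j$, and any integer $0\le P\le2^{n/100}$, there is a corpus with $|S_+|=P$ and $|S_-|\ge2^{n/100}$ in which every document of $S_-$ is critical.*

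The theorem applies to any family containing $n$ requests for which all $2^n$ patterns of responsiveness occur: keep one document per pattern and treat the requests as keywords.

We deduce Theorem 5 from a statement about vectors. Let $\mathcal X\subseteq\{\pm1\}^d$. A *placement* assigns to each $x\in\mathcal X$ a vector $v(x)\in\mathbb R^d$ with $x_iv_i(x)>0$ for all $i$.

**Definition 6.** A set $C\subseteq\mathcal X$ is *exposed* if there are a sign vector $\sigma\in\{\pm1\}^d$ and vectors $w^x\in\mathbb R^d$, for $x\in C$, such that $\sigma_iw^x_i\ge0$ for all $i$, and
$$w^x\cdot v(x)>0,\qquad w^x\cdot v(y)<0\quad\text{for all }y\in C\setminus\{x\}.$$

The vectors of an exposed set are in convex position. The common sign vector is what allows us to add responsive documents.

**Theorem 7.** *Every placement of $\{\pm1\}^d$ has an exposed set of size at least $2^{3d/290-O(\sqrt d\log d)}$.*

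*Proof of Theorem 5.* Divide the keywords other than $j$ into $\lceil n/100\rceil$ spare keywords and $d$ core keywords. Identify $\{\pm1\}^d$ with the documents that use only core keywords, and place them by $v_i(x)=f_i(x)$. Since $0.99\cdot3/290>1/100$, Theorem 7 gives an exposed set $S_-$ of size at least $2^{n/100}$. Let $\sigma$ be its sign vector.

Let $S_+$ consist of $P$ documents that contain $j$ and equal $\sigma$ on the core. The spare keywords provide enough such documents. For $x\in S_-$, the score $\sum_iw_i^xf_i$ is positive at $x$ and negative on the rest of $S_-$. On $S_+$ each of its terms is nonnegative, and some term is positive because $w^x\ne0$. Hence $x$ is critical. ∎

The rest of this section proves Theorem 7. The difficulty is that the magnitudes $|v_i(x)|$ are arbitrary. We show that if all exposed sets are small, then the ratios of these magnitudes are so constrained that a large part of the placement resembles a cube. That part then contains a large exposed set.

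Fix a placement of a nonempty set $\mathcal X\subseteq\{\pm1\}^d$, with $d\ge3$. Let $K$ be the largest size of an exposed set, and put
$$b=2d,\qquad \ell_{ij}(x)=\log_b\frac{|v_i(x)|}{|v_j(x)|}.$$

### 2.1 Two Sources of Exposed Sets

The first lemma handles ratios that vary widely, and the second handles ratios that stay bounded.

**Lemma 8.** *Suppose the documents of $C$ agree on $J\cup\{r\}$, where $r\notin J$. Suppose that for every ordered pair of distinct $x,y\in C$, some $i\in J$ has $\ell_{ir}(y)\ge\ell_{ir}(x)+1$. Then $|C|\le K$.*

*Proof.* For $x\in C$, consider the linear form
$$v\mapsto d\,\frac{v_r}{v_r(x)}-\sum_{i\in J}\frac{v_i}{v_i(x)}.$$
At $v(x)$ it equals $d-|J|>0$. At $v(y)$, for another $y\in C$, all the fractions are positive, and one in the sum is at least $b\,v_r(y)/v_r(x)$. So the form is negative there. The signs of its coefficients do not depend on $x$, and hence $C$ is exposed. ∎

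**Lemma 9.** *Suppose the documents of $C$ agree at $r\notin I$. Let $D\ge1$ and $a_i>0$ for $i\in I$, and define $p(x)\in\mathbb R^I$ by*
$$p_i(x)=\frac{v_i(x)}{a_i|v_r(x)|}.$$
*If $\|p(x)\|_\infty\le D$ on $C$, and $\|p(x)-p(y)\|_2\ge1$ for distinct $x,y\in C$, then $|C|\le10dD^2K$.*

*Proof.* We pass to a thin spherical shell, as in Behrend (1946). Let $\tilde p(x)=p(x)+(D,\dots,D)$, which has nonnegative entries. Divide $C$ into at most $5dD^2$ classes according to $\lfloor\|\tilde p(x)\|^2\rfloor$. For distinct $x,y$ in one class,
$$2\tilde p(x)\cdot\tilde p(y)=\|\tilde p(x)\|^2+\|\tilde p(y)\|^2-\|p(x)-p(y)\|^2<2\|\tilde p(x)\|^2.$$
So there is a number $t_x$ with $\tilde p(x)\cdot p(y)<t_x<\tilde p(x)\cdot p(x)$ for all other $y$ in the class of $x$. The form
$$v\mapsto\sum_{i\in I}\tilde p_i(x)\frac{v_i}{a_i}-t_xx_rv_r$$
is positive at $v(x)$ and negative at these $v(y)$. Splitting each class according to whether $t_x\ge0$ makes the signs of the coefficients consistent. Each resulting part is exposed. ∎

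### 2.2 Few Scales

A number is *near* a set $V$ if it is at distance less than $1$ from some element of $V$. The next lemma says that each document has two reference coordinates that determine all its other magnitudes, up to a fixed list of ratios. The proof superimposes chain partitions, a device also used by Pohoata and Zakharov (2022, Proposition 2.1).

**Lemma 10.** *There is a set $V\subset\mathbb R$ with $|V|\le8d^3K^3$ and the following property. For every $x\in\mathcal X$ and every $W\subseteq[d]$ with $|W|\ge2$, there are distinct $r,s\in W$ such that, for each $i\in W$, at least one of $\ell_{ir}(x)$ and $\ell_{is}(x)$ is near $V$.*

*Proof.* Fix three coordinates and signs for them. Among the documents with these signs, take an inclusion-maximal set $Q$ such that
$$|\ell_{ij}(x)-\ell_{ij}(y)|\ge1$$
for all distinct $x,y\in Q$ and all distinct $i,j$ in the triple.

We claim that $|Q|\le K^3$. For each $r$ in the triple, write $x\prec_ry$ if $\ell_{ir}(x)<\ell_{ir}(y)$ for both other coordinates $i$. Every antichain of this partial order satisfies Lemma 8, so it has size at most $K$. By Dilworth's theorem, $Q$ splits into at most $K$ chains of $\prec_r$.

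If $|Q|>K^3$, then two documents $x,y$ share a chain in all three partitions. The three numbers $\log_b|v_i(y)/v_i(x)|$ are distinct. Comparability in $\prec_r$ means that the number indexed by $r$ is the smallest or the largest. This fails for the middle one, which proves the claim.

Let $V$ consist of $0$ and the six values $\ell_{ij}(x)$ for each $x\in Q$, over all triples and signs. Then $V=-V$ and $|V|\le1+48\binom d3K^3\le8d^3K^3$.

Given $x$ and $W$, join distinct $i,j\in W$ by an edge if $\ell_{ij}(x)$ is near $V$. By the maximality of the sets $Q$, every triple contains an edge. A maximal independent set therefore has at most two vertices, and every other vertex has a neighbor in it. Take $\{r,s\}$ to contain this set. ∎

### 2.3 A Direct Product Lemma

The next lemma concerns labels attached to the coordinates of a string, where each label may depend on the whole string. Its conclusion resembles the local structure theorems of direct product testing (Impagliazzo, Kabanets, and Wigderson, 2012). The proof conditions on some coordinates and applies the chain rule for entropy, as in Raghavendra and Tan (2012).

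**Lemma 11.** *Let $F\subseteq[q]^h$ be nonempty, and let $Z_1,\dots,Z_h$ be functions on $F$. Suppose that for every $J\subseteq[h]$ and every fixed value of $x_J$, the vector $(Z_i(x))_{i\in J}$ takes at most $L$ values. Then for each integer $1\le k\le h$ there is $F'\subseteq F$ such that:*

1. *the members of $F'$ agree on some $k$ coordinates;*
2. *on $F'$, each $Z_i(x)$ depends only on $x_i$;*
3. $|F'|\ge|F|^2\,q^{-h-k}L^{-1-h/k}$.

*Proof.* Let $X$ be uniform on $F$. Write $Z_i$ for $Z_i(X)$, and let $Y_i=(X_i,Z_i)$. Choose $k$ distinct coordinates one at a time, each time maximizing the entropy of $Y_i$ given the variables already chosen. Let $J$ be the set of chosen coordinates and $Y=(Y_i)_{i\in J}$. By hypothesis,
$$H(Y)\le k\log q+\log L.$$
For $i\notin J$, the entropy $H(Y_i\mid Y)$ is at most each of the $k$ successive maxima. It is therefore at most $H(Y)/k$. By subadditivity,
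$$\sum_{i\notin J}H(Z_i\mid X_i,Y)=\sum_{i\notin J}\big(H(Y_i\mid Y)-H(X_i\mid Y)\big)\le\frac{h-k}{k}H(Y)-H(X\mid Y).\tag{1}$$

Sample $\tau$ from the law of $Y$. Then, independently for each $i\notin J$ and each symbol $a$ of positive conditional probability, sample $G_i(a)$ from the law of $Z_i$ given $Y=\tau$ and $X_i=a$. Set
$$F'=\{x\in F:\ Y(x)=\tau\text{ and }Z_i(x)=G_i(x_i)\text{ for all }i\notin J\}.$$
This set has properties 1 and 2. Writing $\pi$ for conditional probability mass functions, we have
$$\mathbb E|F'|=\mathbb E_X\left[\frac{\prod_{i\notin J}\pi(Z_i\mid X_i,Y)}{\pi(X\mid Y)}\right].$$
Jensen's inequality, (1), and the identity $H(X\mid Y)=\log|F|-H(Y)$ give
$$\log\mathbb E|F'|\ge H(X\mid Y)-\sum_{i\notin J}H(Z_i\mid X_i,Y)\ge2\log|F|-\Big(1+\frac hk\Big)H(Y).$$
The bound on $H(Y)$ shows that some outcome has property 3. ∎

### 2.4 Finding a Cube

*Proof of Theorem 7.* Let $\mathcal X=\{\pm1\}^d$, and take $V$ from Lemma 10.

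**Step 1: fix the references and round.** Apply Lemma 10 with $W=[d]$. By pigeonholing, there are distinct $r,s$ and a set $F_0$ of at least $2^d/(4d^2)$ documents that agree at $r$ and $s$ and have these two coordinates as references.

Let $\Delta=\lceil\sqrt d\rceil$. For each pair $(i,\rho)\in[d]\times\{r,s\}$, partition $\mathbb R$ into intervals $[\alpha,\alpha+\Delta)$ with an independent uniform shift. Call $x$ *safe* if no $\ell_{i\rho}(x)$ lies in the last unit of its interval. This has probability $(1-1/\Delta)^{2d}=2^{-O(\sqrt d)}$. Fix shifts for which the set $F$ of safe documents in $F_0$ satisfies
$$|F|\ge2^{d-O(\sqrt d)}.$$

In each partition, mark the intervals that contain a number near $V$. There are at most $2|V|$ of them. Let $z_{i\rho}(x)$ be twice the number of marked intervals preceding the interval of $\ell_{i\rho}(x)$, plus one if that interval is marked. These integers lie in $[0,4|V|]$ and are nondecreasing in the interval. For $x,y\in F$ they have three properties:

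- An odd value of $z_{i\rho}(x)$ identifies the interval of $\ell_{i\rho}(x)$.
- At least one of $z_{ir}(x)$ and $z_{is}(x)$ is odd.
- If $z_{i\rho}(y)>z_{i\rho}(x)$, then $\ell_{i\rho}(y)\ge\ell_{i\rho}(x)+1$, since $x$ is safe.

**Step 2: make the scales depend only on the signs.** Let $Z_i=(z_{ir},z_{is})$. Fix $J\subseteq[d]$, a value of $x_J$, and $\rho\in\{r,s\}$. Choose one document of $F$ for each vector $(z_{i\rho}(x))_{i\in J}$ that occurs with this value of $x_J$, and group these documents by the sum of the vector.

For distinct $x,y$ in one group, some $i\in J$ has $z_{i\rho}(y)>z_{i\rho}(x)$. We have $i\neq\rho$ because $\ell_{\rho\rho}=0$. By Lemma 8, each group has size at most $K$. There are at most $4d|V|+1$ groups. Multiplying the counts for $r$ and $s$, the hypothesis of Lemma 11 holds with
$$L=\big((4d|V|+1)K\big)^2\le d^{O(1)}K^8.$$

Apply that lemma with $q=2$, $h=d$, and $k=\lceil2d/5\rceil$. Since $1+d/k\le7/2$, we obtain a set $F'$ with
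$$|F'|\ge2^{d-k-O(\sqrt d)}K^{-28}.\tag{2}$$

Let $U$ be the set of coordinates that take both signs on $F'$. Then $|U|\le d-k$ and $r,s\notin U$. For $i\in U$ and a sign $e$, the documents of $F'$ with $x_i=e$ share the label $Z_i$, and this label has an odd entry. Put $D=b^\Delta$. It follows that there are $\rho(i,e)\in\{r,s\}$ and $a(i,e)>0$ such that the function
$$\mu_{i,e}(x)=a(i,e)\,|v_{\rho(i,e)}(x)|$$
satisfies
$$\mu_{i,e}(x)\le|v_i(x)|\le D\mu_{i,e}(x)\qquad\text{for }x\in F'\text{ with }x_i=e.\tag{3}$$

**Step 3: pass to one reference.** Both $\mu_{i,+}(x)$ and $\mu_{i,-}(x)$ are defined for every $x$. Whether $\mu_{i,+}(x)\ge\mu_{i,-}(x)$ depends only on $|v_r(x)/v_s(x)|$, and the answer changes at most once as this ratio increases. So the answers for all $i\in U$ form at most $d+1$ patterns.

Keep a largest class $F''\subseteq F'$. There are then signs $e_i$ such that
$$\mu_{i,e_i}(x)\ge\mu_{i,-e_i}(x)\qquad\text{for all }x\in F'',\ i\in U.\tag{4}$$
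After exchanging $r$ and $s$ if necessary, the set $I=\{i\in U:\rho(i,e_i)=r\}$ satisfies $|U\setminus I|\le(d-k)/2$. For $i\in I$, put
$$p_i(x)=\frac{v_i(x)}{\mu_{i,e_i}(x)}=\frac{v_i(x)}{a(i,e_i)|v_r(x)|}.$$
By (3) and (4), $|p_i(x)|\le D$ on $F''$. Also, $e_ip_i(x)\ge1$ if $x_i=e_i$, and $e_ip_i(x)<0$ otherwise. Hence documents of $F''$ that differ on $I$ have $\|p(x)-p(y)\|_2\ge1$.

Choose one document of $F''$ for each restriction to $I$ that occurs. This gives at least $|F''|\,2^{-(d-k)/2}$ documents. Lemma 9 and (2) now yield
$$2^{(d-k)/2-O(\sqrt d)}K^{-28}\le10dD^2K.$$
Since $D=2^{O(\sqrt d\log d)}$, we conclude that $K^{29}\ge2^{3d/10-O(\sqrt d\log d)}$. ∎

## 3 A Kernel with Polynomial Savings

Under the bag-of-words map $\psi(x)=x$, consider the corpus of all $2^{n-1}$ documents that lack the requested keyword. Each is a vertex of a cube, so each is critical. We now show that a different kernel has a smaller exponent.

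**Theorem 12.** *For all sufficiently large $n$, there is a map $\psi:\{\pm1\}^n\to\mathbb R^n$ that expresses keywords and under which every separable corpus has $O(n^22^{7n/8})$ critical documents.*

The construction divides the documents into clusters and scales each cluster differently. In most clusters, a score that isolates a document can put substantial weight only on coordinates whose sign is constant there. A hierarchical perturbation, following the idea of Károlyi and Valtr (2003), ensures that a few such coordinates isolate only a few documents. We use a standard property of sparse polynomials.

**Lemma 13.** *For each $n$ there is $\eta\in(0,1]$ with the following property. Let $J\subseteq\{0,\dots,n\}$ and $g(l)=\sum_{i\in J}c_il^i$, with $\max_i|c_i|=1$. If $\sigma\in\{\pm1\}^n$ satisfies $\sigma_lg(l)>-\eta$ for all $l\in[n]$, then $\sigma$ has fewer than $|J|$ sign changes.*

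*Proof.* Fix $J$ and a vector $\sigma$ that alternates at positions $l_0<\dots<l_{|J|}$. Generalized Vandermonde determinants at increasing positive points are positive. Cramer's rule therefore gives $\gamma_a>0$ such that $\sum_a(-1)^a\gamma_ag(l_a)=0$ for every $g$ supported on $J$.

If $\sigma_lg(l)\ge0$ for all $l$, this identity forces $g(l_a)=0$ for all $a$, and hence $c=0$. So $\min_l\sigma_lg(l)$ is negative on the compact set $\max_i|c_i|=1$, and is bounded away from zero there. There are finitely many pairs $(J,\sigma)$, so one $\eta$ works for all of them. ∎

*Proof of Theorem 12.* Let $s=\lfloor n/8\rfloor$ and $T=2^s$. Assign each document to a *cluster* $\theta(x)\in[T]^2$ so that the following holds.

$(\ast)$ *Each subcube obtained by fixing $s$ keywords contains at most $2\cdot2^{n-s}/T^2$ documents of each cluster.*

A uniformly random assignment has this property for large $n$. Indeed, there are at most $3^nT^2$ counts, each with mean at least $2^{5n/8}$, and the Chernoff bound applies. By $(\ast)$, each cluster has at most $2\cdot2^n/T^2$ documents.

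Set $x_0=1$. For $0\le i\le n$, define
$$v_i(x)=x_i\,M^{E_i(\theta(x))}\Big(1+\sum_{l=1}^nx_l\,\varepsilon^l\,l^i\Big),\qquad E_i(\theta)=2i\theta_1-i^2\theta_2.$$
To choose the parameters, let $G=(n+1)n^n$ and take $\eta$ from Lemma 13. Take $0<\varepsilon\le1/2$ so small that $4G\varepsilon<\eta$ and the factor in parentheses always lies in $[1/2,3/2]$. Put $\zeta=\eta\varepsilon^n/(3n)$, and take $M>3n/\zeta$.

Let $\psi(x)=(v_1(x),\dots,v_n(x))/v_0(x)$. This map expresses keywords, and its scores are the functions $w\cdot v(x)/v_0(x)$ with $w\in\mathbb R^{n+1}$.

Let $C$ be the set of critical documents of a separable corpus, and let $C_\theta$ be its part in cluster $\theta$. For $x\in C_\theta$, choose $w^x$ such that $w^x\cdot v$ is positive at $x$ and negative on $C\setminus\{x\}$. Write $\omega^x_i=w^x_iM^{E_i(\theta)}$, and scale $w^x$ so that $\max_i|\omega_i^x|=1$.

Call $\theta$ *exceptional for keyword $i$* if $i$ takes both signs on $C_\theta$ and $|\omega_i^x|\ge\zeta$ for some $x\in C_\theta$. We count three kinds of clusters.

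**Exceptional clusters.** Suppose $\theta$ and $\theta'=\theta+a(i,1)$ are both exceptional for $i$, where $a\ge1$ is an integer. Take $x\in C_\theta$ with $|\omega^x_i|\ge\zeta$. For every $j$,
$$E_j(\theta')-E_j(\theta)=a\big(i^2-(i-j)^2\big).$$
For $y\in C_{\theta'}$, term $i$ of $w^x\cdot v(y)$ thus has magnitude at least $(\zeta/2)M^{ai^2}$. The other terms have total magnitude at most $(3n/2)M^{ai^2-1}$, which is smaller. Since $y_i$ takes both signs on $C_{\theta'}$, so does $w^x\cdot v(y)$. This contradicts the choice of $w^x$.

The clusters exceptional for $i$ therefore have distinct values of $\theta_1-i\theta_2$, so there are at most $(n+1)T$ of them. Over all $i$, they contain $O(n^22^n/T)$ documents.

**Clusters in which at least $s$ keywords are constant on $C_\theta$.** By $(\ast)$, these contribute at most $2\cdot2^{n-s}$ documents to $C$.

**The remaining clusters.** Fix such a cluster $\theta$. Let $J$ consist of $0$ and the keywords that are constant on $C_\theta$, so that $|J|\le s$. For $x\in C_\theta$, we have $|\omega_i^x|<\zeta<1$ for all $i\notin J$. Hence the polynomial
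$$g_x(l)=\sum_{i\in J}\omega_i^xx_il^i$$
has largest coefficient $1$ in absolute value, and $|g_x(l)|\le G$ on $[n]$.

Let $y\in C_\theta$ first differ from $x$ at position $l$. The coordinates outside $J$ contribute at most $3n\zeta$ to $w^x\cdot(v(x)-v(y))$. Therefore
$$0<w^x\cdot\big(v(x)-v(y)\big)\le2x_l\varepsilon^lg_x(l)+4G\varepsilon^{l+1}+3n\zeta,$$
which gives $x_lg_x(l)>-\eta$.

Define $\sigma_l(x)=x_l$ at every position $l$ that arises in this way from some $y$. At the other positions, choose $\sigma_l(x)$ so that $\sigma_l(x)g_x(l)\ge0$. By Lemma 13, $\sigma(x)$ has fewer than $s$ sign changes. The map $x\mapsto\sigma(x)$ is injective on $C_\theta$, because $\sigma(x)$ and $\sigma(y)$ differ where $x$ and $y$ first differ. The entropy bound on binomial sums gives
$$|C_\theta|\le2\sum_{a<s}\binom{n-1}{a}\le2\cdot2^{0.55n}.$$
There are at most $2^{n/4}$ clusters, so this kind contributes at most $2\cdot2^{0.8n}$ documents.

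The three contributions sum to $O(n^22^{7n/8})$. ∎

## 4 Extension to Short Documents

Real documents use a small part of the vocabulary. We now allow the feature map to be defined only on documents with exactly $m$ keywords, of which there are at most $(en/m)^m$.

**Theorem 14.** *There is an absolute constant $c_0$ such that the following holds whenever $m\ge c_0$ and $n\ge c_0m$. Let $\psi$ express keywords on the documents with exactly $m$ keywords. For the request given by any keyword $j$, there is a corpus of at least $(n/m)^{m/100}$ such documents, all non-responsive and all critical.*

*Proof.* Form $m$ disjoint groups of $q=\lfloor(n-1)/m\rfloor$ keywords, avoiding $j$, and let $d=qm$. Let $\mathcal X\subseteq\{\pm1\}^d$ consist of the documents with one keyword from each group, placed by $v_i=f_i$. An exposed set is a corpus of non-responsive critical documents, so it suffices to bound $K$ from below.

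Let $h=\lceil m/2\rceil-1$. Apply Lemma 10 to each $x$, with $W$ the set of its keywords. Some $r\in W$ has $\ell_{ir}(x)$ near $V$ for at least $h$ other keywords $i\in W$. Pigeonhole over $r$, over the $h$ groups containing these keywords, and over the keywords in the remaining groups. This gives a family that we identify with a set $F\subseteq[q]^h$, where
$$|F|\ge\frac{q^h}{d2^m}.$$
For $x\in F$ and $t\in[h]$, let $i_t(x)$ be the keyword of $x$ in group $t$. Define
$$R_t(x)=\frac{v_{i_t(x)}(x)}{v_r(x)},\qquad u_t(x)=\lfloor\log_bR_t(x)\rfloor,\qquad Z_t(x)=\lfloor\log_{1+1/(2h)}R_t(x)\rfloor.$$
All the values $u_t(x)$ lie in a set $V'$ of at most $3|V|$ integers.

We check the hypothesis of Lemma 11. Fix $J\subseteq[h]$ and the keywords in those groups, and choose one document for each vector $(Z_t)_{t\in J}$ that occurs. Divide these documents into at most $4^h$ classes by the parities of $u_t$ and $Z_t$ for $t\in J$. Within one class we count in two stages.

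- Consider documents whose vectors $(u_t)_{t\in J}$ are distinct but have the same sum of ranks in $V'$. Every ordered pair $x,y$ of them has $u_t(y)\ge u_t(x)+2$ for some $t$, so Lemma 8 applies. Hence at most $(3h|V|+1)K$ such vectors occur.
- Fix the vector $(u_t)_{t\in J}$. The points $(2hR_t(x)/b^{u_t})_{t\in J}$ have entries in $[2h,2hb]$. Any two are at distance at least $1$, because some label $Z_t$ differs by at least two. By Lemma 9 there are at most $d^{O(1)}K$ of them.

We may therefore take $L=4^hd^{O(1)}K^5$. Lemma 11 with $k=\lceil h/2\rceil$ gives a set $F'$ with
$$|F'|\ge q^{m/4-O(1)}\,2^{-O(m)}K^{-15}.$$

This set is exposed. For $x\in F'$, use the form
$$v\mapsto\sum_{t=1}^h\frac{v_{i_t(x)}}{R_t(x)}-\Big(h-\frac12\Big)v_r.$$
Its only negative coefficient is at $r$, and its value at $v(x)$ is $v_r(x)/2>0$. At $v(y)$, for another $y\in F'$, a term of the sum is negative if $i_t(y)\ne i_t(x)$. At most $h-1$ terms remain. Each of them has $Z_t(y)=Z_t(x)$, so it is less than $(1+\frac1{2h})v_r(y)$. The form is therefore negative at $v(y)$.

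Thus $K\ge|F'|$, and $K^{16}\ge q^{m/4-O(1)}2^{-O(m)}$. Since $q\ge n/(2m)$, this gives $K\ge(n/m)^{m/100}$ when $c_0$ is large enough. ∎

## 5 Discussion and Open Questions

The critical points protocol is minimal when Trent knows only that the labeling is separable. Our results measure the cost of reducing his knowledge of the request to that one fact. For keyword requests and a kernel fixed in advance, worst-case disclosure rises from at most $n$ documents to $2^{\Theta(n)}$.

The optimal exponent lies between $1/100$ and $7/8$, and determining it is open. The lower bound is asymptotic, and we have not tried to optimize it for practical vocabulary sizes. We also do not know whether an efficiently computable kernel can achieve a saving like that of Theorem 12. Finally, our lower bounds do not cover a kernel that is chosen after Trent sees the corpus, or drawn at random once the corpus is fixed.

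## References

- Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32:331–332.
- Ben-David, S., Eiron, N., and Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3:441–461.
- Bhandari, S. and Shan, L. (2025). Verifying classification with limited disclosure. arXiv:2502.16352.
- De Carufel, J.-L., Dumitrescu, A., Meulemans, W., Ophelders, T., Pennarun, C., Tóth, C. D., and Verdonschot, S. (2018). Convex polygons in Cartesian products. arXiv:1812.11332.
- Dong, J., Hartline, J., Shan, L., and Vijayaraghavan, A. (2024). Error-tolerant e-discovery protocols. In *Symposium on Computer Science and Law*.
- Dong, J., Hartline, J., and Vijayaraghavan, A. (2022). Classification protocols with minimal disclosure. In *Symposium on Computer Science and Law*.
- Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Math.*, 2:463–470.
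- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.*, 16:3487–3602.
- Impagliazzo, R., Kabanets, V., and Wigderson, A. (2012). New direct-product testers and 2-query PCPs. *SIAM J. Comput.*, 41:1722–1768.
- Károlyi, G. and Valtr, P. (2003). Point configurations in $d$-space without large subsets in convex position. *Discrete Comput. Geom.*, 30:277–286.
- Pohoata, C. and Zakharov, D. (2022). Convex polytopes from fewer points. arXiv:2208.04878.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. of SODA*.
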